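# The detection boundary for cointegration in high frequency data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $d$ asset prices observed at high frequency on $[0,T]$, and ask how fast the residual of a cointegrating relation must revert before the prices can be told apart from driftless Itô-semimartingales with unknown volatility. Let $\theta$ be the speed of mean reversion, and let the eigenvalues of the spot covariance matrix vary within a factor $\kappa$. When the residual volatility does not rise abruptly, we show that the minimax detection boundary is $\theta T=d\log\kappa$ as $\kappa\to\infty$, with exact constant. Below the boundary no test has nontrivial power, because a mixture of error correction models can have exactly the law of a martingale. Above it an explicit test is consistent. This test involves neither $\theta$ nor $\kappa$, and keeps its level under arbitrary stochastic volatility, including leverage and distinct non ergodic components. When volatility may rise abruptly, the boundary moves to $\kappa^{1/3}$, up to a logarithmic factor. Both laws cover unit root tests. We also give a version of the test for discrete observations with summable jumps.

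**Keywords**: cointegration; detection boundary; error correction; high frequency data; minimax test; non ergodic volatility; unit root test

## 1 Introduction

Cointegrated prices correct their deviations from equilibrium, so that at least one of them is predictable (Engle and Granger, 1987). Granger (1986) inferred that prices set in an efficient market cannot be cointegrated. This was disputed on the ground that efficient prices need not be martingales (Dwyer and Wallace, 1992), but the incompatibility of martingales and cointegration is usually taken for granted. Clinet and Potiron (2021) make it a definition in the high frequency setting: two prices are not cointegrated when their linear combinations are driftless Itô-semimartingales with nontrivial volatility. The main nuisance under this null hypothesis is volatility. Since high frequency data reveal volatility, one may hope that it does no harm.

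The cited paper supports this hope when the non ergodic part of volatility is a single factor common to both prices, which can be removed by deflating the returns. Its Remark 2.1 leaves open the case of distinct non ergodic components. Our concern is the more basic question behind that problem. If little is known about volatility beyond its range, how much mean reversion does it take to establish cointegration, by any method?

Two fields are closely related. The first designs tests which are robust to nonstationary volatility. It includes Beare (2018) for unit roots, the wild bootstrap of Cavaliere, Rahbek and Taylor (2010), the adaptive likelihood ratio test of Boswijk and Zu (2022), and the bootstrap theory of Boswijk, Cavaliere, Georgiev and Rahbek (2021) for stochastic volatility without leverage. These papers fix a volatility specification and let the sample grow. To our knowledge, no detection boundary over a class of volatility processes is available, even for unit root tests.

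The second field concerns the limits of such tests. The impossibility results of Faust (1996) and Müller (2008) come from unrestricted serial correlation, whereas our null allows no serial correlation in returns and our alternative is of first order. Conley, Hansen, Luttmer and Scheinkman (1997) and Kim and Park (2018) point out that level dependent volatility can by itself induce stationarity or mean reversion. We quantify the cost of this effect, and we identify another obstruction which remains when it is ruled out.

Our contribution has three parts. First, martingales can be cointegrated. For any speed $\theta$ and any continuous martingale regressors, we construct error correction models, indexed by the cointegrating coefficients, whose Gaussian mixture is exactly the law of a local martingale (Theorem 3.2). Each model has fixed coefficients and reverts at speed $\theta$, yet an observer who does not know the coefficients cannot predict the prices.

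Second, we determine how long this can last. If the spot covariance of $d$ prices varies within a factor $\kappa$ and the residual volatility does not rise abruptly, detection is possible above $\theta T=d\log\kappa$ and impossible below (Theorem 2.2(i)). The test which attains the boundary has valid level for every nondegenerate volatility process, and so applies in the case left open by Clinet and Potiron (2021). It pairs a regression in levels with an autocorrelation statistic. The exact constant comes from an identity showing that error correction can hide from the latter only by exposing itself to the former.

Third, if abrupt rises are allowed, the cost of volatility is polynomial, with exponent $1/3$ (Theorem 2.2(ii)).

Several tools are borrowed. The construction uses a Gaussian bridge, as do the insider trading models of Kyle (1985) and Back (1992) and the feedback code of Schalkwijk and Kailath (1966). The test uses the method of mixtures (Robbins and Siegmund, 1970; de la Peña, Lai and Shao, 2009). Its two components are continuous time relatives of the error correction test of Boswijk (1994) and the variance ratio test of Lo and MacKinlay (1988). Chen, Qian, Rakhlin and Zhivotovskiy (2026) show that self-normalized vector martingales admit no nontrivial scale invariant bound. That result concerns one statistic, while our lower bounds concern all tests.

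Our results have limitations. There is one cointegrating relation, the regressors are driftless, and there is no microstructure noise. The test is conservative rather than pivotal. The uniform results assume a continuous record, and the discrete version is justified for each fixed model. A logarithmic gap remains in the cube root law.

Section 2 gives the framework and the main theorem. Section 3 constructs cointegrated martingales and states the lower bounds. Section 4 develops the test, and Section 5 concludes. Proofs are in the Appendix.

## 2 The framework: martingales against error correction

Let $m\ge0$ and $d=m+1$. We consider a continuous semimartingale $U=(X^\top,Y)^\top$ on $[0,T]$, where $X$ is $m$-dimensional and $Y$ is scalar. Prices are measured from their initial values, so that $U_0=0$. We assume that $d\langle U\rangle_t=\Sigma_tdt$, where $\Sigma$ is càdlàg and adapted, and $\Sigma_t$ and $\Sigma_{t-}$ are positive definite. Until Section 4.2 the whole path is observed.

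The null hypothesis $\mathcal H_0$ is that $U$ is a local martingale. The alternative $\mathcal H_1$ is that
$$Y_t=c+\alpha^\top X_t+\epsilon_t,\qquad d\epsilon_t=-\theta\epsilon_t\,dt+dZ_t,\tag{2.1}$$
where $\theta>0$ and $(X,Z)$ is a continuous local martingale. We fix $\bar\alpha\ge1$, and assume that $\alpha$ is deterministic with $|\alpha|\le\bar\alpha$, and that $c=-\epsilon_0$ is $\mathcal F_0$-measurable with $\mathbb Ec^2\le T$.

For $m=1$, (2.1) is the continuous time limit of the model of Clinet and Potiron (2021, Remark 2.4), and $\theta T$ is their local parameter $\beta$. For $m=0$, we are testing for a unit root with unknown mean.

Writing $\Sigma_t$ in blocks, we define the spot beta, the unhedgeable variance and the hedged price by
$$b_t=(\Sigma^{XX}_t)^{-1}\Sigma^{XY}_t,\qquad \sigma_t^2=\Sigma^{YY}_t-b_t^\top\Sigma^{XY}_t,\qquad V_t=Y_t-\int_0^tb_s^\top dX_s .$$
These quantities, and the stochastic integrals in Section 4, are functions of the observed path (Karandikar, 1995). Under $\mathcal H_0$, $V$ is a local martingale with $d\langle V\rangle_t=\sigma_t^2dt$. Under $\mathcal H_1$, there is a Brownian motion $W$ with $\langle W,X\rangle=0$ such that
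$$dV_t=-\theta\epsilon_t\,dt+\sigma_t\,dW_t,\qquad dZ_t=\sigma_t\,dW_t+(b_t-\alpha)^\top dX_t .\tag{2.2}$$
The spot variance of the residual is thus $(\sigma^Z_t)^2=\sigma_t^2+(b_t-\alpha)^\top\Sigma^{XX}_t(b_t-\alpha)$.

We use two assumptions, with parameters $\kappa\ge1$ and $K\ge1$.

**Assumption [A]:** The eigenvalues of $\Sigma_t$ lie in $[\kappa^{-1},1]$ for all $t\le T$.

**Assumption [B]:** $(\sigma^Z_t)^2\le Ke^{\theta(t-s)}\sigma_s^2$ for all $s\le t\le T$.

**Remark 2.1.** The upper bound in [A] is a choice of units. Assumption [B] lets the residual variance fall arbitrarily, and rise by a factor $K$ on top of exponential growth at rate $\theta$. With $s=t$, it also keeps the correlation between $X$ and $Z$ away from one. Neither assumption involves ergodicity, a factor structure or absence of leverage. Under [A] we have $\sigma_t^2\ge\kappa^{-1}$ and $(\sigma_t^Z)^2\le1+\bar\alpha^2$, so that [B] always holds with $K=(1+\bar\alpha^2)\kappa$. We write $K=\infty$ when [B] is not imposed.

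Let $\mathcal P_0(\kappa)$ be the set of laws of $U$ satisfying $\mathcal H_0$ and [A]. For $\tau\ge1$, let $\mathcal P_1(\tau,\kappa,K)$ be the set of laws satisfying $\mathcal H_1$ with $\theta T\ge\tau$, [A] and [B]. The minimax risk is
$$\mathcal R(\tau,\kappa,K)=\inf_\varphi\Big\{\sup_{\mathcal P_0(\kappa)}\mathbb E\varphi+\sup_{\mathcal P_1(\tau,\kappa,K)}\mathbb E(1-\varphi)\Big\},$$
where $\varphi$ ranges over the measurable functions of the path with values in $[0,1]$. By scaling, it does not depend on $T$. Risk zero means perfect detection, and risk one is achieved by ignoring the data. In all limits, $d$ and $\bar\alpha$ are fixed, while $\tau$ and $K$ may depend on $\kappa$.

**Theorem 2.2.** *Let $\kappa\to\infty$.*

*(i) Let $K=(\log\kappa)^a$ with $0<a<1$. For every $\eta\in(0,1)$,*
$$\mathcal R(\tau,\kappa,K)\to\begin{cases}1&\text{if }\tau\le(1-\eta)\,d\log\kappa,\\ 0&\text{if }\tau\ge(1+\eta)\,d\log\kappa.\end{cases}$$

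*(ii) We have $\mathcal R(\tau,\kappa,\infty)\to1$ if $\tau/\kappa^{1/3}\to0$, and $\mathcal R(\tau,\kappa,\infty)\to0$ if $\tau/(\kappa^{1/3}\log\kappa)\to\infty$.*

Since $\mathcal R$ is nonincreasing in $\tau$, this follows at once from the finer Theorems 3.3, 4.1 and 4.2. The same test serves in both regimes.

## 3 Cointegrated martingales

### 3.1 Construction of the model

We start with an example on an infinite horizon, in which we do not normalize the initial prices.

**Example 3.1.** Let $B$ and $W$ be independent Brownian motions, $B$ being two-sided. Set
$$X_t=\int_{-\infty}^te^{\theta s/2}dB_s,\qquad A_t=\int_0^te^{-\theta s/2}dW_s,\qquad Y_t=A_tX_t .$$
Both $X$ and $Y$ are square integrable martingales. The processes $\bar X_t=e^{-\theta t/2}X_t$ and $\bar A_t=e^{\theta t/2}(A_t-A_\infty)$ are independent stationary Ornstein-Uhlenbeck processes with speed $\theta/2$.

For every real $a$, we have $\langle Y-aX\rangle_T\ge\int_0^T\bar X_t^2dt\sim T/\theta$. The pair is therefore not cointegrated in the sense of Definition 2.3 of Clinet and Potiron (2021). However,
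$$Y_t-A_\infty X_t=\bar A_t\bar X_t$$
is strictly stationary. Conditionally on $A_\infty=\alpha$, the pair satisfies (2.1) with speed $\theta$.

We now give a general construction. Let $X$ be any $m$-dimensional continuous local martingale with $X_0=0$, and let $W$ be an independent Brownian motion. Fix $\theta>0$ and $\omega>0$. With $x_t=(1,X_t^\top)^\top$, let $Q$ solve
$$\frac{dQ_t}{dt}=\theta\,\frac{x_tx_t^\top}{q_t},\qquad Q_0=\mathrm{Id},\qquad\text{where } P_t=Q_t^{-1},\quad q_t=x_t^\top P_tx_t .\tag{3.1}$$
For $\zeta=(c,\alpha^\top)^\top\in\mathbb R^d$, define
$$\xi_t=-\zeta+\omega\sqrt\theta\int_0^t\frac{x_s}{\sqrt{q_s}}\,dW_s,\qquad \hat\zeta_t=\zeta+P_t\xi_t,\qquad Y^\zeta_t=\hat\zeta_t^\top x_t .\tag{3.2}$$

**Theorem 3.2.** *For every $\zeta$, the pair $(X,Y^\zeta)$ satisfies (2.1) with coefficients $(c,\alpha)$ and speed $\theta$. Moreover, (2.2) holds with $\sigma_t^2=\theta\omega^2q_t$ and with $b_t$ equal to the last $m$ coordinates of $\hat\zeta_t$. If $\zeta$ is drawn from $\mathcal N(0,\omega^2\mathrm{Id})$ independently of $(X,W)$, then $(X,Y^\zeta)$ has exactly the law of a continuous local martingale.*

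The price always sits on the current estimate $\hat\zeta_t$ of the equilibrium relation. The volatility is tuned so that each price move revises this estimate by just enough to keep it so.

### 3.2 Lower bounds

The construction gradually uses up the uncertainty about $\zeta$. We have $\det Q_t=e^{\theta t}$, so that information is released at rate $\theta/2$. On the other hand, a range $\kappa$ leaves room to refine each of the $d$ coefficients by a factor $\sqrt\kappa$, which is worth $(d/2)\log\kappa$. Equating the two suggests the boundary. To make this rigorous, we show that the information spreads evenly over the $d$ directions when $X$ is a Brownian motion.

**Theorem 3.3.** *(i) If $\tau\to\infty$, $\tau+20d^2\log\log\tau\le d\log\kappa$ and $K\ge(\log\tau)^{20d}$, then $\mathcal R(\tau,\kappa,K)\to1$.*

*(ii) For all $\tau,\kappa,K\ge1$,*
$$\mathcal R(\tau,\kappa,K)\ge1-\Big(\frac{3\tau}{2(K\wedge\kappa)^{1/3}}\Big)^{1/2}.$$

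Below the boundary, any test with power at least $\pi$ throughout $\mathcal P_1$ thus has size at least $\pi-o(1)$ on $\mathcal P_0$. This applies to residual based, likelihood based and bootstrap tests, at any sampling frequency.

## 4 A test for cointegration which attains the boundary

### 4.1 Construction of the test and limit theory

For a vector valued càdlàg adapted process $f$, we define
$$M_t(f)=\int_0^t\frac{f_s}{\sigma_s^2}\,dV_s,\qquad G_t(f)=\int_0^t\frac{f_sf_s^\top}{\sigma_s^2}\,ds,$$
and
$$E_t(f)=\det\big(\mathrm{Id}+G_t(f)\big)^{-1/2}\exp\Big(\tfrac12M_t(f)^\top\big(\mathrm{Id}+G_t(f)\big)^{-1}M_t(f)\Big).$$
Thus $2\log E_t(f)$ is a penalized Wald statistic for the weighted regression of hedged returns on $f$.

We use two kinds of regressors. The first is the vector of levels $z_t=(\sqrt T,X_t^\top,Y_t)^\top$. The second is built from a moving average of past hedged returns,
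$$H^j_t=\int_0^te^{-\gamma_j(t-s)}\,\frac{dV_s}{\sigma_s^2},\qquad \gamma_j=2^j/T,\quad j\ge1 .$$
The test statistic is
$$\Psi=\sup_{t\le T}\ \sum_{j\ge1}\frac{E_t(\gamma_jz)+E_t(\gamma_j\sigma^2H^j)}{2j(j+1)},\tag{4.1}$$
and we reject $\mathcal H_0$ at level $\delta\in(0,1)$ when $\Psi>1/\delta$. The first result requires neither [A] nor [B], and is not asymptotic.

**Theorem 4.1.** *Under $\mathcal H_0$, $\mathbb P(\Psi>1/\delta)\le\delta$.*

**Theorem 4.2.** *Let $\kappa\to\infty$ and $\tau\to\infty$, and assume one of the conditions*
$$\text{(i)}\ \ \frac{\tau-d\log\kappa}{\sqrt{K\tau\log\tau}}\to+\infty,\qquad\qquad\text{(ii)}\ \ \frac{\tau}{(K\wedge\kappa)^{1/3}\log\kappa}\to+\infty .$$
*Then, for every $\delta\in(0,1)$, $\inf_{\mathcal P_1(\tau,\kappa,K)}\mathbb P(\Psi>1/\delta)\to1$. Consequently $\mathcal R(\tau,\kappa,K)\to0$.*

**Remark 4.3.** Let $\mathcal I_t=\theta^2\int_0^t\epsilon_s^2\sigma_s^{-2}ds$. The regression in levels rejects once $\mathcal I_T$ sufficiently exceeds $d\log\kappa$ (Lemma A.4). With constant volatility and $b=\alpha$, however, $\mathcal I_T$ is only about $\theta T/2$, so that this argument alone would lose a factor two. The second statistic removes the loss. By identity (A.5), any shortfall of $\mathcal I_T$ relative to $\theta T$ appears as negative autocorrelation in hedged returns, which can be detected without knowing $(c,\alpha)$.

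### 4.2 Testing with discrete observations and jumps

Assume now that we observe $\tilde U=U+J$ at times $t_i=i\Delta$, with $\Delta=T/n$. Here $J$ is an adapted pure jump process with almost surely summable jumps, which act as level shifts. Following Mancini (2009), we fix $\varpi\in(0,1/2)$ and truncate the returns $\Delta_i\tilde U=\tilde U_{t_i}-\tilde U_{t_{i-1}}$:
$$r_i=\Delta_i\tilde U\,\mathbf 1_{\{|\Delta_i\tilde U|\le\Delta^\varpi\}} .$$

Let $k_n\to\infty$ with $k_n\Delta\to0$, and fix a bound $\bar\kappa\ge\kappa$. For $i>k_n$, let $\hat\Sigma_i$ be the matrix $(k_n\Delta)^{-1}\sum_{l=i-k_n}^{i-1}r_lr_l^\top$ with its eigenvalues clipped to $[\bar\kappa^{-1},1]$. For $i\le k_n$, let $\hat\Sigma_i=\mathrm{Id}$. We compute $\hat b_i$ and $\hat\sigma_i$ from $\hat\Sigma_i$, and set
$$\Delta\hat V_i=(-\hat b_i^\top,1)\,r_i,\qquad \hat z_i=\Big(\sqrt T,\sum_{l\le i}r_l^\top\Big)^\top,\qquad \hat H_i^j=\sum_{l\le i}e^{-\gamma_j(t_i-t_l)}\frac{\Delta\hat V_l}{\hat\sigma_l^2}.$$
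With $\hat f_i=\gamma_j\hat z_{i-1}$ or $\hat f_i=\gamma_j\hat\sigma_i^2\hat H^j_{i-1}$, we replace $M$ and $G$ by the partial sums of $\hat f_i\Delta\hat V_i/\hat\sigma_i^2$ and $\Delta\hat f_i\hat f_i^\top/\hat\sigma_i^2$.

Let $\Psi_{j_0}$ be (4.1) with the sum restricted to $j\le j_0$, and let $\hat\Psi_{j_0}$ be its discrete counterpart. Theorem 4.1 holds for $\Psi_{j_0}$. So does Theorem 4.2 over the laws with $4\theta T\le2^{j_0}$, because its proof uses a single index $j$ with $2^j<4\theta T$.

**Proposition 4.4.** *Assume [A], and either $\mathcal H_0$ or $\mathcal H_1$. For fixed $T$ and $j_0$, $\hat\Psi_{j_0}\to\Psi_{j_0}$ in probability as $n\to\infty$. In particular, the discrete test has asymptotic level at most $\delta$, and asymptotic power at least $\mathbb P(\Psi_{j_0}>1/\delta)$.*

## 5 Final remarks

Observing volatility perfectly does not make it harmless. A martingale can reproduce an error correction model exactly, and a volatility range $\kappa$ lets it do so over about $d\log\kappa$ mean reversion times. Beyond that span, one test detects cointegration under any volatility which does not rise abruptly. Abrupt rises increase the required span to about $\kappa^{1/3}$.

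We have not determined whether the logarithm in Theorem 2.2(ii) is needed. The exact constant for several cointegrating relations, or for regressors which themselves correct errors, also remains open.

## Appendix A: Proofs

### A.1 Notation

The letter $C$ denotes constants which depend only on $d$ and $\bar\alpha$, and $\preceq$ is the order on symmetric matrices.

The change of scale $U_t\mapsto\sqrt\theta\,U_{t/\theta}$ maps a model with speed $\theta$ on $[0,T]$ to a model with speed one on $[0,\theta T]$. It preserves $\mathcal H_0$, the conditions on $(c,\alpha)$, [A], [B] and $\Psi$. Except in Lemma A.1 and in the proofs of Theorem 3.2 and Proposition 4.4, we therefore take $\theta=1$, so that $T$ stands for $\theta T$.

Under $\mathcal H_1$, we write
$$\mathcal I_t=\int_0^t\frac{\epsilon_s^2}{\sigma_s^2}\,ds,\qquad N_t=\int_0^t\frac{\epsilon_s}{\sigma_s}\,dW_s,\qquad v_t=\inf_{s\le t}e^{t-s}\sigma_s^2 .$$
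The process $e^{-t}v_t$ is positive, càdlàg and nonincreasing. Under [B],
$$v_t\le\sigma_t^2\le(\sigma^Z_t)^2\le Kv_t .\tag{A.1}$$

### A.2 Estimates and preliminary lemmas

**Lemma A.1.** *Equation (3.1) has a unique solution on $[0,\infty)$. It is adapted to $X$, and satisfies $\det Q_t=e^{\theta t}$ and $Q_s\preceq Q_t\preceq e^{\theta(t-s)}Q_s$ for $s\le t$.*

*Proof.* The right-hand side is locally Lipschitz on positive definite matrices, since $x_t\ne0$. By the Cauchy-Schwarz inequality, $x_tx_t^\top\preceq q_tQ_t$, so that $0\preceq dQ_t/dt\preceq\theta Q_t$. This gives the two bounds, and hence global existence. Finally, $d\log\det Q_t/dt=\mathrm{tr}(P_t\,dQ_t/dt)=\theta$. ∎

The next lemma shows that information spreads evenly.

**Lemma A.2.** *In (3.1)-(3.2), let $\theta=1$, let $X=B$ be a standard Brownian motion, and let $\zeta\sim\mathcal N(0,\omega^2\mathrm{Id})$ be independent of $(B,W)$. Let $b_t$ be the last $m$ coordinates of $\hat\zeta_t$, and set $\ell=\log T$ and $\Lambda=\ell^{9d}$. With probability tending to one as $T\to\infty$, uniformly in $\omega$, we have for all $t\le T$*
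$$\Lambda^{-1}<e^{t/d}q_t<\Lambda,\qquad |b_t-\alpha|^2<\omega^2\Lambda e^{-t/d}.\tag{A.2}$$

*Proof.* Let $L_t$ be the $d\times d$ matrix which maps $(1,y)$ to $(1,y-B_t)$ for all $y\in\mathbb R^m$. Set $\tilde Q_t=L_tQ_tL_t^\top$ and $\tilde P_t=\tilde Q_t^{-1}$. Since $\det L_t=1$, we have $\det\tilde Q_t=e^t$. Since $P_t=L_t^\top\tilde P_tL_t$, the first diagonal entry of $\tilde P_t$ is $q_t$, and $P_t$ and $\tilde P_t$ have the same lower right $m\times m$ block.

By the reflection principle and a union bound over $O(T^2)$ intervals with integer endpoints, the event
$$\Omega_1=\big\{|B_t-B_s|\le\ell\sqrt{1+|t-s|}\ \text{ for all }s,t\le T+1\big\}$$
has probability tending to one.

**Step 1.** We bound $q_s$ from below outside a small set of times. For an integer $0\le k\le T$, let $(u_k^0,u_k^1)\in\mathbb R\times\mathbb R^m$ be a unit top eigenvector of $\tilde P_k$, chosen measurably with respect to the past of $B$. Its eigenvalue is at least $(\det\tilde P_k)^{1/d}=e^{-k/d}$. By Lemma A.1, for $s\in[k,k+1]$,
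$$q_s\ge e^{-1}x_s^\top P_kx_s\ge e^{-1-k/d}\big(u_k^0+(B_s-B_k)^\top u_k^1\big)^2 .$$
Let $D_k$ be the set of $s\in[k,k+1]$ such that $|u_k^0+(B_s-B_k)^\top u_k^1|\le\ell^{-3}$, and let $D=\bigcup_kD_k$. Then
$$q_s\ge e^{-1-s/d}\ell^{-6}\qquad\text{for } s\in[0,T]\setminus D.\tag{A.3}$$

If $|u_k^1|\le1/(4\ell)$, then $D_k$ is empty on $\Omega_1$ for large $T$. Otherwise, given the past at time $k$, the Lebesgue measure $|D_k|$ is the time spent during one unit of time by a scalar Brownian motion in an interval of length at most $8\ell^{-2}$. From any starting point, the expectation of such an occupation time is at most $8\ell^{-2}\int_0^1(2\pi s)^{-1/2}ds\le8\ell^{-2}$.

We use the lemma of Khas'minskii (1959): if $f\ge0$ and $\int_0^1f(B_s)ds$ has expectation at most $1/2$ from every starting point, then its exponential has expectation at most $2$. In the second case, this gives $|D_k|>1/(2d)$ with conditional probability at most $2\exp(-\ell^2/(32d))$. By a union bound, with probability tending to one, $\Omega_1$ holds and $|D_k|\le1/(2d)$ for all $k$. We work on this event, on which
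$$|D\cap[s,t]|\le\frac{t-s+2}{2d}\qquad\text{for } s\le t\le T .$$

**Step 2.** We bound $\tilde Q_t$ from above. Fix $t\le T$ and a unit vector $u\in\mathbb R^d$. Set $w=L_t^\top u$ and $h(s)=w^\top Q_sw$, so that $h(t)=u^\top\tilde Q_tu$. On $\Omega_1$, for $s\le t$,
$$h(0)\le4\ell^2(1+t),\qquad (w^\top x_s)^2\le1+|B_s-B_t|^2\le2\ell^2(1+t-s).$$
We have $h'(s)=(w^\top x_s)^2/q_s$, which is always at most $h(s)$. Using (A.3) outside $D$, we get
$$h'(s)\le h(s)\mathbf 1_D(s)+2e\,\ell^8(1+t-s)e^{s/d}.$$
By Gronwall's inequality,
$$h(t)\le4\ell^2(1+t)e^{\frac{t+2}{2d}}+2e\,\ell^8\int_0^t(1+t-s)\,e^{\frac{t-s+2}{2d}+\frac sd}\,ds\le C\ell^8e^{t/d}.$$
As $\det\tilde Q_t=e^t$, all eigenvalues of $e^{t/d}\tilde P_t$ lie in $[(C\ell^8)^{-1},(C\ell^8)^{d-1}]$. This gives the first part of (A.2) for large $T$.

**Step 3.** The vector $b_t-\alpha$ consists of the last $m$ coordinates of $P_t\xi_t$. By the Cauchy-Schwarz inequality and Step 2,
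$$|b_t-\alpha|^2\le\lambda_{\max}(\tilde P_t)\,\xi_t^\top P_t\xi_t\le(C\ell^8)^{d-1}e^{-t/d}\,\xi_t^\top P_t\xi_t .$$
Given $B$, the process $\omega^{-1}P_{k+1}^{1/2}\xi_t$, $t\le k+1$, is a martingale with terminal law $\mathcal N(0,\mathrm{Id})$. We apply Doob's inequality to the exponential of a quarter of its squared norm. The squared norm then exceeds $8\ell$ at some time with probability at most $2^{d/2}T^{-2}$.

Since $P_t\preceq eP_{k+1}$ on $[k,k+1]$, a union bound over $k$ gives $\sup_{t\le T}\xi_t^\top P_t\xi_t\le8e\ell\omega^2$ with probability tending to one. The second part of (A.2) follows. ∎

We now show that the information $\mathcal I_T$ cannot be too small.

**Lemma A.3.** *Under $\mathcal H_1$ and [B], $\mathbb E\,e^{-\mathcal I_T}\le2\exp\big(-T/(70K^{1/3})\big)$.*

*Proof.* Let $R=\sqrt K$, $\mu=1/(9R)$ and $y_*=\mu^{1/3}$. Define $h$ on $[0,\infty)$ by
$$h(y)=\mu\Big(\frac y{y_*+y}+\frac yR\Big)\ \text{ on }[0,R],\qquad h(y)=h(R)\Big(2-\frac yR\Big)\ \text{ on }[R,2R],$$
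and $h=0$ beyond $2R$. Let $F(y)=1+\int_{|y|}^\infty h$. Since $0\le h\le2\mu$, we have $1\le F\le2$. The function $F$ is nonincreasing in $|y|$, and has a Lipschitz derivative.

We claim that, whenever $1\le p\le\bar p\le K$ and $y\notin\{0,\pm R,\pm2R\}$,
$$\frac{y^2}p-\frac{\bar p}2F''(y)-\frac32|yF'(y)|\ge\frac{y_*^2}8 .\tag{A.4}$$
By symmetry, let $y>0$. For $y<R$, we have $-F''(y)=\mu/R+\mu y_*/(y_*+y)^2$, so that the left-hand side is at least
$$\Big[\frac{y^2}{2p}+\frac{\mu p}{2R}-3\mu y\Big]+\Big[\frac{y^2}{2p}+\frac{\mu y_*p}{2(y_*+y)^2}\Big].$$
The first bracket is nonnegative because $\mu/R=9\mu^2$. If $y\le y_*$, the last term of the second bracket is at least $y_*^2/8$. If $y>y_*$, the second bracket is at least $\sqrt{\mu y_*}\,y/(y_*+y)\ge y_*^2/2$.

For $R<y<2R$, the left-hand side of (A.4) is at least $1-\mu R-6\mu R=2/9$. For $y>2R$, it is at least $4$. This proves the claim.

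Now let $y_t=\epsilon_t/\sqrt{v_t}$, $p_t=\sigma_t^2/v_t$ and $\bar p_t=(\sigma_t^Z)^2/v_t$. By (A.1), $1\le p_t\le\bar p_t\le K$. The process $y_t$ is the product of $e^{-t/2}\epsilon_t$ and the nondecreasing process $(e^{-t}v_t)^{-1/2}$. The increments of the latter can only decrease $F(y_t)$.

Itô's formula holds for functions with Lipschitz derivative (Protter, 2005, Theorem IV.71). It gives, up to a local martingale,
$$dF(y_t)\le\Big(\frac{\bar p_t}2F''(y_t)+\frac32|y_tF'(y_t)|\Big)dt\le\Big(\frac{y_t^2}{p_t}-\lambda\Big)F(y_t)\,dt,\qquad \lambda=\frac{y_*^2}{16}.$$
Here we used (A.4) and $1\le F\le2$. As $d\mathcal I_t=y_t^2p_t^{-1}dt$, the process $F(y_t)e^{\lambda t-\mathcal I_t}$ is a nonnegative local supermartingale. Hence $\mathbb Ee^{\lambda T-\mathcal I_T}\le2$. Finally, $\lambda=(9\sqrt K)^{-2/3}/16\ge K^{-1/3}/70$. ∎

In the next two lemmas, we consider an arbitrary sequence of laws satisfying $\mathcal H_1$, [A] and [B], with $T\to\infty$. We fix the index $j$ for which $\gamma=\gamma_j\in[2,4)$. Its weight in (4.1) satisfies $\log(2j(j+1))\le C\log T$. For a deterministic $a\in(0,T]$, we let $\nu=\inf\{t:\mathcal I_t\ge a\}\wedge T$.

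**Lemma A.4.** *On the event $\{\mathcal I_T\ge a\}$,*
$$\log\Psi\ge\tfrac12(a-d\log\kappa)-O_{\mathbb P}\big(\sqrt a+\log T\big).$$

*Proof.* Write $M=M_\nu(\gamma z)$ and $G=G_\nu(\gamma z)$. The vector $\phi=\gamma^{-1}(c/\sqrt T,\alpha^\top,-1)^\top$ satisfies $\phi^\top\gamma z_t=-\epsilon_t$ and $|\phi|=O_{\mathbb P}(1)$. By (2.2), $\phi^\top M=\mathcal I_\nu-N_\nu$ and $\phi^\top G\phi=\mathcal I_\nu$. Therefore
$$\tfrac12M^\top(\mathrm{Id}+G)^{-1}M\ge\phi^\top M-\tfrac12\phi^\top(\mathrm{Id}+G)\phi=\tfrac12\mathcal I_\nu-N_\nu-\tfrac12|\phi|^2 .$$
We have $\mathbb EN_\nu^2\le a$, and $\mathcal I_\nu=a$ on the event considered.

It remains to bound the determinant. Let $L$ be the identity matrix with its last row replaced by $(-c/\sqrt T,-\alpha^\top,1)$. Then $\det L=1$ and $Lz_t=(\sqrt T,X_t^\top,\epsilon_t)^\top$. We apply Hadamard's inequality to $L(\mathrm{Id}+G)L^\top$, and use $\sigma_t^2\ge\kappa^{-1}$. This gives
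$$\det(\mathrm{Id}+G)\le(1+16\kappa T^2)\,\prod_{i=1}^m\Big(1+16\kappa\int_0^T(X^i_t)^2dt\Big)\,\Big(1+|\alpha|^2+\frac{c^2}T+16a\Big).$$
By [A], $\mathbb E\int_0^T(X^i_t)^2dt\le T^2$. Hence $\log\det(\mathrm{Id}+G)\le d\log\kappa+O_{\mathbb P}(\log T)$, and the result follows. ∎

**Lemma A.5.** *Let $0<\Gamma\le T$ be such that $\varrho=\Gamma^2/(KT\log T)\to\infty$. Then, for every $\delta\in(0,1)$,*
$$\mathbb P\big(\mathcal I_T<T-\Gamma/2,\ \Psi\le1/\delta\big)\to0 .$$

*Proof.* Take $a=T-\Gamma/2$, and write $H=H^j$. By (2.2),
$$dH_t=-\big(\gamma H_t+\epsilon_t\sigma_t^{-2}\big)dt+\sigma_t^{-1}dW_t .$$

**Step 1.** We bound the size of $H$. We have $dv_t\le v_t\,dt$ as measures. By (A.1), $2v_t|H_t\epsilon_t|\sigma_t^{-2}\le v_tH_t^2+\epsilon_t^2\sigma_t^{-2}$. Thus, up to a local martingale,
$$d(v_tH_t^2)\le(2-2\gamma)v_tH_t^2\,dt+d\mathcal I_t+dt .$$
Since $\gamma\ge2$, localization gives $2\,\mathbb E\int_0^\nu v_tH_t^2dt\le a+T\le2T$. By (A.1) again,
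$$\mathbb E\int_0^\nu H_t^2\sigma_t^2\,dt\le\mathbb E\int_0^\nu H_t^2(\sigma_t^Z)^2dt\le KT .$$

**Step 2.** By (2.2), $d\langle H,\epsilon\rangle_t=dt$. Hence
$$d(H_t\epsilon_t)=-(\gamma+1)H_t\epsilon_t\,dt+dt-d\mathcal I_t+H_t\,dZ_t+dN_t .$$
Substituting $-H_t\epsilon_t\,dt=H_t\,dV_t-H_t\sigma_t\,dW_t$, we obtain the key identity
$$-(\gamma+1)\int_0^tH_s\,dV_s=t-\mathcal I_t-H_t\epsilon_t+S_t,\tag{A.5}$$
where
$$S_t=\int_0^tH_s\,dZ_s+N_t-(\gamma+1)\int_0^tH_s\sigma_s\,dW_s .$$
By Step 1 and Doob's inequality, $\sup_{t\le\nu}|S_t|=O_{\mathbb P}(\sqrt{KT})$. By the Cauchy-Schwarz inequality,
$$\int_0^\nu|H_t\epsilon_t|\,dt\le\Big(\mathcal I_\nu\int_0^\nu H_t^2\sigma_t^2dt\Big)^{1/2}=O_{\mathbb P}(T\sqrt K).$$

**Step 3.** On $\{\mathcal I_T<a\}$ we have $\nu=T$. Let $t^*$ minimize $|H_t\epsilon_t|$ over $[T-\Gamma/4,T]$. Since $\Gamma\ge\sqrt T$ eventually,
$$|H_{t^*}\epsilon_{t^*}|=O_{\mathbb P}(T\sqrt K/\Gamma)=O_{\mathbb P}(\sqrt{KT}).$$
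Moreover, $t^*-\mathcal I_{t^*}\ge\Gamma/4$, and $\sqrt{KT}=o(\Gamma)$.

For $f=\gamma\sigma^2H$, we have $M_t(f)=\gamma\int_0^tH_s\,dV_s$ and $G_t(f)=\gamma^2\int_0^tH_s^2\sigma_s^2ds$. By (A.5) and Step 1, on $\{\mathcal I_T<a\}$ and outside an event of vanishing probability,
$$|M_{t^*}(f)|\ge\Gamma/8,\qquad 1+G_{t^*}(f)\le\sqrt\varrho\,KT .$$
As $K\le T$ eventually, this yields
$$\log\Psi\ge\frac{\sqrt\varrho\,\log T}{128}-\frac12\log\big(\sqrt\varrho\,T^2\big)-C\log T\to\infty .\qquad∎$$

### A.3 Proofs of Theorem 3.2 and Theorem 3.3

*Proof of Theorem 3.2.* Fix $\zeta$, and let $\epsilon_t=Y_t^\zeta-\zeta^\top x_t=x_t^\top P_t\xi_t$. Since $dP_t=-\theta q_t^{-1}P_tx_tx_t^\top P_t\,dt$, we have
$$d(P_t\xi_t)=\frac{P_tx_t}{q_t}\Big(-\theta\epsilon_t\,dt+\omega\sqrt{\theta q_t}\,dW_t\Big).$$
As $\langle W,X\rangle=0$, integration by parts gives
$$d\epsilon_t=-\theta\epsilon_t\,dt+\omega\sqrt{\theta q_t}\,dW_t+(b_t-\alpha)^\top dX_t .$$
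This proves the first two claims. Note also that $\hat\zeta_0=0$, so that $Y_0^\zeta=0$.

Now let $\zeta\sim\mathcal N(0,\omega^2\mathrm{Id})$. Given the path of $X$, the process $\xi$ is centered Gaussian, with $\mathbb E[\xi_s\xi_t^\top\mid X]=\omega^2Q_{s\wedge t}$. Since $\hat\zeta_t=P_t\xi_t-\xi_0$, we get for $s\le t$
$$\mathbb E[\hat\zeta_s\hat\zeta_t^\top\mid X]=\omega^2\big(P_sQ_sP_t-P_s-P_t+\mathrm{Id}\big)=\omega^2(\mathrm{Id}-P_s).$$
Given $X$, the process
$$\zeta^\circ_t=\omega\sqrt\theta\int_0^t\frac{P_sx_s}{\sqrt{q_s}}\,dW_s$$
is also centered Gaussian. By the equation for $P$, it has the same covariance. Hence $(X,\hat\zeta)$ and $(X,\zeta^\circ)$ have the same law, and so do $(X,Y^\zeta)$ and $(X,Y^\circ)$, where $Y_t^\circ=x_t^\top\zeta^\circ_t$.

With $b^\circ_t$ the last $m$ coordinates of $\zeta_t^\circ$, we have
$$dY^\circ_t=\omega\sqrt{\theta q_t}\,dW_t+(b_t^\circ)^\top dX_t .$$
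Thus $(X,Y^\circ)$ is a local martingale. ∎

*Proof of Theorem 3.3(i).* Take $\theta=1$ and $T=\tau$. We use the setting of Lemma A.2 with $\omega^2=1/(4\Lambda)$. Let $\Omega_2$ be the event on which $|\zeta|\le1/2$ and (A.2) holds for all $t\le T$. Since $\omega\to0$, we have $\mathbb P(\Omega_2)\to1$.

**Step 1.** We check the assumptions. As long as $|\zeta|\le1/2$ and (A.2) holds,
$$\frac{e^{-t/d}}{4\Lambda^2}\le\sigma_t^2\le\frac{e^{-t/d}}4,\qquad(\sigma^Z_t)^2\le\frac{e^{-t/d}}2,\qquad|b_t|\le1 .\tag{A.6}$$
These bounds imply [B] with constant $2\Lambda^2$, which is at most $K$ for large $\tau$.

For $(u,w)\in\mathbb R^m\times\mathbb R$, the quadratic form of $\Sigma_t$ is $|u+wb_t|^2+w^2\sigma_t^2$. Under (A.6), it lies between $\sigma_t^2(|u|^2+w^2)/3$ and $4(|u|^2+w^2)$. We divide all prices by two, which affects neither $\alpha$ nor [B]. The eigenvalues of $\Sigma_t$ then lie in $[e^{-\tau/d}/(48\Lambda^2),1]$. This implies [A], because for large $\tau$
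$$48\Lambda^2e^{\tau/d}\le(\log\tau)^{20d}e^{\tau/d}\le\kappa .$$

**Step 2.** We modify the laws so that the assumptions hold surely. For fixed $\zeta$ with $|\zeta|\le1/2$, follow $(B,Y^\zeta)$ until (A.2) first fails. From then on, let $d\epsilon_t=-\epsilon_t\,dt+\omega e^{-t/(2d)}dW_t$ and $Y_t=c+\alpha^\top B_t+\epsilon_t$. The bounds (A.6) now hold at all times. After division by two, we obtain a law $\mathbb P_\zeta\in\mathcal P_1(\tau,\kappa,K)$. For $|\zeta|>1/2$, let $\mathbb P_\zeta$ be the law obtained for $\zeta=0$.

The Gaussian mixture $\bar{\mathbb P}$ of the laws $\mathbb P_\zeta$ is within total variation distance $\mathbb P(\Omega_2^c)$ of the law of $(B,Y^\zeta)/2$ with random $\zeta$. By Theorem 3.2, the latter is the law of the local martingale $(B,Y^\circ)/2$. In particular, this local martingale satisfies [A] with probability at least $\mathbb P(\Omega_2)$. Continuing it as a standard Brownian motion after the first violation of [A] gives a law $\mathbb P^\circ\in\mathcal P_0(\kappa)$. Therefore
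$$\mathcal R(\tau,\kappa,K)\ge1-\|\mathbb P^\circ-\bar{\mathbb P}\|_{TV}\ge1-2\mathbb P(\Omega_2^c)\to1 .\qquad∎$$

*Proof of Theorem 3.3(ii).* Take $\theta=1$ and $T=\tau$. Let $k=K\wedge\kappa$ and $y_*=k^{-1/6}$, and consider the Lipschitz function
$$\varsigma(y)=\min\big(\sqrt k,\max(1,|y|/y_*)\big).$$
Let $y_t$ be the stationary solution of $dy_t=-y_t\,dt+\varsigma(y_t)dW_t$. Its marginal law $\pi$ has density proportional to $\varsigma^{-2}e^{-\Phi}$, where $\Phi(y)=2\int_0^yu\,\varsigma(u)^{-2}du$.

Let $X$ be an independent standard Brownian motion, and let $Y_t=(y_t-y_0)/\sqrt k$. Then $\mathcal H_1$ holds with $\alpha=0$ and $\epsilon=y/\sqrt k$. By stationarity, $\mathbb Ec^2=\mathbb E\varsigma(y_0)^2/(2k)\le1/2\le T$. Assumptions [A] and [B] hold because $1\le\varsigma^2\le k$. Removing the drift of $y$, while keeping the initial law $\pi$, gives an element of $\mathcal P_0(\kappa)$.

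By Girsanov's theorem, the Kullback-Leibler divergence of the first law of $(X,y)$ from the second is $\frac\tau2\int y^2\varsigma^{-2}d\pi$. On $[-y_*,y_*]$ we have $\varsigma=1$ and $\Phi\le1$, so that the normalizing constant of $\pi$ is at least $2y_*/e$. Since $\Phi(y)\ge y^2/k$ everywhere,
$$\int y^2\varsigma^{-4}e^{-\Phi}dy\le2\Big(\frac{y_*^3}3+\int_{y_*}^\infty\frac{y_*^4}{y^2}\,dy\Big)+\frac1{k^2}\int y^2e^{-y^2/k}dy=\Big(\frac83+\frac{\sqrt\pi}2\Big)y_*^3\le4y_*^3 .$$
The divergence is thus at most $e\tau y_*^2\le3\tau k^{-1/3}$. Pinsker's inequality gives the result. ∎

### A.4 Proofs of Theorem 4.1, Theorem 4.2 and Proposition 4.4

*Proof of Theorem 4.1.* Under $\mathcal H_0$, $M(f)$ is a continuous local martingale with bracket $G(f)$. For each $\phi$, the process $\exp(\phi^\top M_t(f)-\frac12\phi^\top G_t(f)\phi)$ is therefore a nonnegative supermartingale starting from one. Its integral against the standard Gaussian law in $\phi$ is $E_t(f)$, which is also a supermartingale by Tonelli's theorem.

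The weights in (4.1) sum to one. The maximal inequality for nonnegative supermartingales gives $\mathbb P(\Psi_{j_0}\ge1/\delta)\le\delta$ for every $j_0$. We conclude because $\Psi_{j_0}$ increases to $\Psi$. ∎

*Proof of Theorem 4.2.* It suffices to consider an arbitrary sequence of laws in $\mathcal P_1(\tau,\kappa,K)$. After rescaling, $\theta=1$ and $T\ge\tau$. Both conditions remain true when $\tau$ is replaced by $T$.

Under (i), let $\Gamma=T-d\log\kappa$ and $a=T-\Gamma/2$. On $\{\mathcal I_T\ge a\}$, Lemma A.4 gives $\log\Psi\ge\Gamma/4-O_{\mathbb P}(\sqrt T)$, which tends to infinity in probability. Lemma A.5 deals with the complementary event.

Under (ii), Remark 2.1 allows us to assume that $K\le(1+\bar\alpha^2)\kappa$. Let $a=T/(140K^{1/3})$, so that $a/\log\kappa\to\infty$. By Lemma A.3 and Markov's inequality, $\mathbb P(\mathcal I_T<a)\le2e^{-a}\to0$. Moreover, $\log T=\log(140a)+\frac13\log K=o(a)$. Lemma A.4 then shows that $\log\Psi\to\infty$ in probability.

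Together with Theorem 4.1, this gives $\limsup\mathcal R\le\delta$ for every $\delta>0$. ∎

*Proof of Proposition 4.4.*

**Step 1.** We remove the jumps. The paths of $U$ are Hölder continuous of every order below $1/2$. Hence, almost surely, $\max_i|\Delta_iU|\le\Delta^\varpi/2$ for large $n$. If the $i$-th return is kept, then $|r_i-\Delta_iU|=|\Delta_iJ|\le2\Delta^\varpi$. If it is discarded, then $|r_i-\Delta_iU|=|\Delta_iU|\le\Delta^\varpi/2\le|\Delta_iJ|$. By subadditivity and dominated convergence, almost surely,
$$\sum_i|r_i-\Delta_iU|\le\sum_{s\le T}\big(|J_s-J_{s-}|\wedge2\Delta^\varpi\big)\to0 .\tag{A.7}$$

**Step 2.** We show that the bounded predictable process equal to $\hat\Sigma_i$ on $(t_{i-1},t_i]$ converges to $\Sigma$ in $dt\otimes\mathbb P$-measure. By (A.7), replacing $r_l$ by $\Delta_lU$ changes the unclipped local averages by $o(1)$ in $L^1(dt)$. The drift of $U$ has bounded paths, so that removing it changes them by $o(1)$ uniformly.

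What remains differs from the average of $\Sigma$ over the window by an average of $k_n$ martingale differences. By [A], this difference is $O(k_n^{-1/2})$ in $L^2$. The average of $\Sigma$ converges to $\Sigma_{t-}$. Finally, clipping is continuous and leaves $\Sigma_{t-}$ unchanged.

**Step 3.** The characteristics of $U$ are absolutely continuous. Thus, if predictable integrands converge in $dt\otimes\mathbb P$-measure and their suprema are bounded in probability, their integrals against $U$ converge uniformly in probability. By (A.7), this remains true with $r_i$ in place of $\Delta_iU$.

A first application gives the uniform convergence of $\hat z$ and $\hat H^j$. A second gives that of the discrete versions of $M$, and the versions of $G$ converge by dominated convergence. Since the sum over $j\le j_0$ is finite, $\hat\Psi_{j_0}\to\Psi_{j_0}$ in probability. The statements on level and power follow from the portmanteau theorem and the bound $\mathbb P(\Psi_{j_0}\ge1/\delta)\le\delta$ under $\mathcal H_0$. ∎
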